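# Stable Jacobians, Arbitrary Dynamics: Universality of NAIS-Net Blocks and D-Stable Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A natural way to certify a weight-tied residual block is to check that its Jacobian is stable for all values of the activation slopes. This paper shows that, when the width is unrestricted, networks that pass this test can reproduce any smooth dynamics. The result holds for $\tanh$, and for every smooth activation with $\sigma(0)=0$, $\sigma'(0)>0$ and a nonzero higher derivative at $0$. Every smooth map of a ball into its interior is a return map of such a network $\dot y=A\sigma(y)$, up to an arbitrarily small $C^1$ error and contracted auxiliary coordinates. In the same sense, it is an iterate of the residual block on an invariant affine subspace. The matrix $A$ is multiplicatively and additively D-stable, as are its principal submatrices and all nearby matrices. Consequently, the spectral condition of NAIS-Net allows chaos and exponentially growing gradients, and D-stable Lotka–Volterra and Hopfield systems can have chaos together with any finite number of stable cycles.

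## 1 Introduction

A residual block with shared weights can be unrolled to any depth, so its usefulness depends on the long-term behaviour of a dynamical system [1, 2]. One would like to predict this behaviour from the weights. The simplest candidate test is to linearize at every state and require every resulting matrix to be stable.

Ciccone, Gallieri, Masci, Osendorfer and Gomez base NAIS-Net on this test [1]. Their Theorem 1 asserts that a $\tanh$ block passing it converges to one equilibrium for each input. The proof uses the fact that a matrix of spectral radius less than one contracts some norm. That norm may depend on the state, so the argument leaves open whether the test is sufficient.

There is good reason to think that it might be. The slope of every neuron varies independently, and slopes can differ by arbitrarily large factors. The test therefore requires stability under every reassignment of the neurons' time constants. This property is called *D-stability*. Related sufficiency conjectures were made for ecosystems and for Hopfield networks [7, 9].

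We prove that the test, and even a stronger one, is compatible with arbitrary smooth dynamics. The construction uses one difference between a network and its linearizations. An eigenvector oscillates at a single frequency, whereas a nonlinear unit converts one frequency into another. We build a linear core with two channels that cannot both be open at the same frequency, however its neurons are retuned. A feedback loop through both channels is broken in every linearization. In the nonlinear network it is closed, and it can carry any computation.

Section 2 reviews earlier work. Section 3 states the theorem, Section 4 gives the construction, and Section 5 draws consequences. All proofs are in the supplementary material.

## 2 Background and Related Work

A matrix $A$ is D-stable if $DA$ is Hurwitz for every positive diagonal $D$, and additively D-stable if $A-D$ is Hurwitz for every such $D$ [3, 4]. It is *diagonally stable* if $DA+A^TD\prec0$ for some positive diagonal $D$. Diagonal stability implies both properties and gives global Lyapunov functions for many nonlinear networks [5].

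Several conjectures propose that a spectral condition can replace diagonal stability. Hofbauer and Sigmund conjectured that D-stability implies global stability of a positive Lotka–Volterra equilibrium [7]. The recent paper [8] proves this for three species and reports a computer-assisted four-species counterexample with a periodic orbit. Kaszkurewicz and Bhaya conjectured that a Hopfield network is absolutely stable if $(A-D_1)D_2$ is Hurwitz for all positive diagonal $D_1,D_2$ [9]. A conjecture of Nozari and Cortés for linear-threshold networks [10] was refuted by Sabău, also through a computer-certified periodic orbit [11]. These two counterexamples are the closest results to ours. Each exhibits a cycle for one activation function. Our theorem covers all nonlinear analytic activations with $\sigma(0)=0<\sigma'(0)$, prescribes the dynamics, and needs no computer assistance. In exchange, it uses many more neurons.

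For general vector fields, stable Jacobians do not imply convergence [12, 13]. Those counterexamples to the Kalman and Markus–Yamabe conjectures are not required to stay stable when each coordinate is given its own time constant.

Universality theorems are known for competitive systems [14], unconstrained recurrent networks [15] and Lotka–Volterra systems [16]. None imposes D-stability. Our notion of approximation by iterates in suitable coordinates follows Turaev [17].

The stronger test used below is the rank-two part of the Barker–Berman–Plemmons criterion for diagonal stability [6]. The gap between the two is a half-plane form of the known gap between the complex structured singular value and its diagonal upper bound [18]. We also borrow the approximation of nonlinear filters through Volterra expansions [19], the method of averaging [20], and the heterodyne principle of radio engineering.

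## 3 Universality under the Stability Condition

**Fully Connected Layer.** The NAIS-Net block is
$$x(k+1)=x(k)+h\,\sigma\big(Ax(k)+Bu+b\big),\qquad x(0)=0 .$$
Its pre-activations $y=Ax+Bu+b$ satisfy
$$y(k+1)=y(k)+hA\sigma(y(k)),\qquad y(0)=Bu+b. \tag{1}$$
This is the Euler scheme for
$$\dot y=A\sigma(y). \tag{2}$$
Call $\sigma$ *admissible* if it is smooth near $0$, with $\sigma(0)=0$, $\sigma'(0)>0$ and $\sigma^{(p)}(0)\neq0$ for some $p\ge2$. Examples are $\tanh y$ and $e^y-1$. By rescaling $A$, we assume
$$\sigma(y)=y+\kappa y^p+O(y^{p+1}),\qquad\kappa\ne0 .$$

**Stability Analysis.** For $\tanh$, every state Jacobian has the form $I+hDA$ with $D$ diagonal and $0<D_{ii}\le1$. By compactness, the following condition gives the bound $\bar\rho<1$ that [1] requires on each set of slopes bounded away from zero.

**Condition 1.** $\rho(I+hDA)<1$ for every diagonal $D$ with $0<D_{ii}\le1$.

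We will enforce a stronger property.

**Condition 2.** For every nonzero $\zeta\in\mathbb C^n$ there is an index $i$ with $\operatorname{Re}\big(\bar\zeta_i(A\zeta)_i\big)<0$.

**Lemma 1.** (Consequences of Condition 2)

1. Condition 2 is open, and it implies that $A$ is Hurwitz.
2. It passes from $A$ to its principal submatrices, and to $D_1AD_2-D_3$ for diagonal $D_1,D_2\succ0$ and $D_3\succeq0$.
3. It holds for a block triangular matrix if it holds for the diagonal blocks.
4. It implies Condition 1 for all sufficiently small $h>0$.

In particular, a $\tanh$ block satisfying both conditions has exactly one equilibrium for each input, and this equilibrium is locally stable. The main theorem describes what else the block can do.

**Theorem 1.** (Universality for shared weights)
Let $\sigma$ be admissible, let $Q\subset\mathbb R^d$ be the closed unit ball, let $G:Q\to\operatorname{int}Q$ be smooth, and let $\varepsilon>0$. Then there exist

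- a width $n$ and a matrix $A\in\mathbb R^{n\times n}$ satisfying Condition 2,
- a division of the neurons $y=(c,v)$ in which $c$ receives no input from $v$, and
- smooth coordinates $(a,w)\in Q\times Q'$ on a compact region of $v$-space, where $Q'$ is the closed unit ball of complementary dimension,

with the following properties.

1. Under (2), the subsystem $c$ has a hyperbolic attracting periodic orbit, of least period $T$, through a point $c_0$.
2. For $c(0)=c_0$, the return map $P:v(0)\mapsto v(T)$ sends the region into itself, and
$$\big\|P(a,w)-(G(a),0)\big\|_{C^1(Q\times Q')}<\varepsilon .$$
3. For every sufficiently large $K$ there are $h>0$ and $c_K$ such that Condition 1 holds, $K$ layers of (1) return $c_K$ to itself, and the resulting map $v(0)\mapsto v(K)$ has the properties in part 2.

Along these trajectories, all pre-activations stay in $(-\varepsilon,\varepsilon)$.

The last statement shows that saturation plays no part in the phenomenon. The map $G$ need not be invertible.

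## 4 Implementation

The network consists of a nearly linear core and two feed-forward filters. Information is stored in the amplitudes of oscillations.

A *carrier space* is a space $\mathbb C^m$ with a rotation $R_t=\operatorname{diag}(e^{i\omega_jt})$ whose frequencies $\omega_j$ are positive odd integers. Since $R_\pi=-I$, every map that commutes with the rotations is odd.

**Filter blocks.** A *filter* with input $\xi$ in a carrier space $V$ is a triangular network
$$\dot y_i=-\sigma(y_i)+\ell_i\big(\xi,\sigma(y_1),\dots,\sigma(y_{i-1})\big), \tag{3}$$
together with an output $O(\xi,\sigma(y))$. The maps $\ell_i$ and $O$ are real-linear.

Let $\mathcal B\subset V$ be a closed ball centred at $0$. A *steady response* is a smooth map $\Theta$ on $\mathcal B$ such that $y(t)=\Theta(R_t\xi)$ solves (3) with input $R_t\xi$, for each $\xi\in\mathcal B$. The *steady output* is $O(\xi,\sigma(\Theta(\xi)))$.

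**Lemma 2.** (Approximation by filters)
Let $\sigma$ be admissible and $r>0$. On any closed annulus in $\mathcal B\setminus\{0\}$ centred at $0$, every smooth odd map is a $C^1$ limit of steady outputs of filters with $\max_i|\Theta_i|<r$.

**Core block.** Let $E_1,E_2$ be carrier spaces with no frequency in common. Regard $E_1\oplus E_2$ as $\mathbb R^k$ and write $R_t=e^{t\Omega}$, with $\Omega$ real and skew-symmetric. Let $U$ be the matrix whose rows $\phi_i^T$ are the vectors $e_j$ and $e_j\pm e_l$, $j<l$, divided by $\sqrt{2k-1}$. Then $U^TU=I$, and the matrices $\phi_i\phi_i^T$ span the symmetric matrices. Set
$$A_0=U\Omega U^T-(I-UU^T).$$

**Interconnection.** Let $\xi_0(t)$ be an external signal in a third carrier space $E_0$, possibly $\{0\}$. Put $\sigma_\eta(z)=\sigma(\eta z)/\eta$ and $\hat\xi=(\hat\xi_1,\hat\xi_2)=U^T\sigma_\eta(z)$. The first filter reads $(\xi_0,\hat\xi_2)$ and has output $O_1\in E_1$. The second reads $(\xi_0,\hat\xi_1)$ and has output $O_2\in E_2$. The core obeys
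$$\dot z=(A_0-\mu I)\sigma_\eta(z)+\mu\,U(O_1,O_2). \tag{4}$$
In the variables $v=(\eta z,y)$, where $y$ collects the filter neurons, this is a network $\dot v=A\sigma(v)+C\xi_0(t)$.

**Theorem 2.** (Stability of the interconnection)
For any two filters there is $\mu_0>0$ such that $A$ satisfies Condition 2 for all $0<\mu<\mu_0$ and $\eta>0$.

The damping and the feedback in (4) are both of order $\mu$, and the filters may have any gain. Thus the feedback can dominate the damping even though every linearization is stable.

To describe its effect, let $F_1:E_0\oplus E_2\to E_1$ and $F_2:E_0\oplus E_1\to E_2$ be smooth and commute with the rotations. Let $\gamma:\mathbb R\to E_0$ be smooth and $S$-periodic. Write $\Pi_s$ for the solution map, from time $0$ to time $s$, of the *amplitude system*
$$\xi_1'=-\xi_1+F_1(\gamma(s),\xi_2),\qquad \xi_2'=-\xi_2+F_2(\gamma(s),\xi_1). \tag{5}$$

**Theorem 3.** (Realization of amplitude systems)
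Let $\sigma$ be admissible, and let $\mathcal K\subset E_1\oplus E_2$ be a compact convex body. Suppose the solutions of (5) from $\mathcal K$ exist on $[0,S]$, and the vectors $(\gamma,\xi_1)$ and $(\gamma,\xi_2)$ never vanish along them.

Given $\delta>0$, there are filters with the following property. Take any sufficiently large integer $L$, set
$$T=2\pi L,\qquad\mu=S/T,\qquad\xi_0(t)=R_t\gamma(\mu t),$$
and then take $\eta$ sufficiently small. The network satisfies Condition 2. It has smooth coordinates $(\xi,w)$, with $\xi=U^Tz$, that depend on time only through $\xi_0(t)$. For initial data in $\mathcal K\times\{|w|\le1\}$:

1. On $[0,T+1]$, both $\xi(t)$ and $\hat\xi(t)$ are within $\delta$ of $R_t\Pi_{\mu t}(\xi(0))$. Moreover, $|w(t)|\le|w(0)|+\delta$, and all pre-activations lie in $(-\delta,\delta)$.
2. For $|t-T|\le1$, the map $(t,\xi(0),w(0))\mapsto(\xi(t),w(t))$ is within $\delta$ of $\big(R_t\Pi_S(\xi(0)),0\big)$ in $C^1$.

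We apply Theorem 3 twice. One application computes $G$ with the help of a periodic signal. The other produces that signal autonomously.

**Lemma 3.** (Clock)
Let $\sigma$ be admissible, $\ell\ge3$ odd and $\delta>0$. Some network (2) satisfying Condition 2 has a hyperbolic attracting periodic orbit $c(t)$ of least period $2\pi$, with $|c_i(t)|<\delta$, along which a linear function of $\sigma(c(t))$ stays within $\delta$ of $(e^{i\ell t},e^{i(\ell+2)t})$.

## 5 Examples

### 5.1 NAIS-Net with tanh Units

**Corollary 1.** (Exploding gradients)
There are a $\tanh$ block satisfying Condition 1, a nonempty open set of inputs and constants $C_1,\lambda>0$ such that, for every input in this set, $x(k)$ is bounded, does not converge, and satisfies
$$\|\partial x(k)/\partial u\|\ge C_1e^{\lambda k}\qquad\text{for all large }k .$$

Hence Condition 1 alone gives neither the convergence nor the depth-independent Lipschitz bound asserted for $\tanh$ in [1].

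The two reprojection algorithms of [1] still give convergence for $h\le1$, because each supplies a common norm. Indeed, $e=x-\bar x$ satisfies $e(k+1)=(I+hD_kA)e(k)$, where $(D_k)_{ii}=\tanh(y_i)/y_i\in(0,1]$. These matrices contract $|(-A)^{1/2}e|$ under the fully connected algorithm, and $\|e\|_\infty$ under the convolutional one. The orbit is therefore bounded, and the contraction is uniform along it.

### 5.2 Lotka–Volterra and Hopfield Systems

By a *chaotic trapping region* of a flow we mean a compact region of a cross-section that the return map sends into its interior, and on which the derivatives of successive returns grow exponentially at every point.

**Corollary 2.** (Robust chaos and multistability)
For every admissible $\sigma$ and every $m$, there is a nonempty open set of matrices, of some size, that satisfy Condition 2 and for which (2) has a chaotic trapping region and at least $m$ attracting periodic orbits. These persist when a sufficiently small leak $-\nu y$, $\nu>0$, is added to (2).

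With $\sigma(y)=e^y-1$ and $N_i=e^{y_i}$, equation (2) becomes
$$\dot N_i=N_i\sum_jA_{ij}(N_j-1).$$
Theorem 1 and Corollary 2 therefore apply to Lotka–Volterra systems in which the interaction matrix of every subcommunity is D-stable.

With $\sigma=\tanh$ and a leak, we obtain Hopfield networks. By Lemma 1, all the matrices $(A-D_1)D_2$ are Hurwitz. The criterion conjectured in [9] thus allows robust chaos even for the standard activation.

## 6 Conclusions

Stability of every linearization does not limit the smooth maps that a sufficiently wide network can approximate by its return maps. For analytic activations with $\sigma(0)=0<\sigma'(0)$, this gives a dichotomy. If the activation is linear, Condition 2 forces (2) to converge. If it is not, Condition 2 allows universal dynamics.

The construction gives no useful bound on the width, and its stability margins are small. It does not cover ReLU. We do not know the least width at which Condition 1 fails to imply convergence for $\tanh$, or whether universality survives when all eigenvalues of all the matrices $DA$ lie in a narrow sector about the negative real axis.

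---

# Supplementary Material

## A Stability Proofs

### A.1 Proof of Lemma 1

By compactness of the unit sphere, Condition 2 gives $m_0>0$ such that
$$\min_i\operatorname{Re}\big(\bar\zeta_i(A\zeta)_i\big)\le-m_0\qquad\text{whenever }|\zeta|=1. \tag{6}$$
This proves openness. Applying (6) to an eigenvector shows that $A$ is Hurwitz.

For a principal submatrix, extend $\zeta$ by zeros. For $D_1AD_2-D_3$, apply Condition 2 to $D_2\zeta$. For a block lower triangular matrix, apply it to the first nonzero block of $\zeta$. This proves parts 1–3.

For part 4, let $DA\zeta=\lambda\zeta$ with $|\zeta|=1$, and choose $i$ as in (6). Then $\lambda\ne0$ and
$$\operatorname{Re}\frac1\lambda=\frac{\operatorname{Re}\big(\bar\zeta_i(A\zeta)_i\big)}{D_{ii}\,|(A\zeta)_i|^2}\le-\frac{m_0}{\|A\|^2}.$$
Since $|1+h\lambda|^2=1+h|\lambda|^2\big(2\operatorname{Re}(1/\lambda)+h\big)$, Condition 1 holds for $h<2m_0/\|A\|^2$. ∎

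### A.2 Proof of Theorem 2

Changing $\eta$ is a positive diagonal similarity, so take $\eta=1$. In this proof, the real space $\mathbb R^k=E_1\oplus E_2$ is complexified.

Suppose Condition 2 fails along a sequence $\mu\to0$. For each such $\mu$ there is $\zeta\ne0$ with
$$\operatorname{Re}\big(\bar\zeta_i(A\zeta)_i\big)\ge0\qquad\text{for all }i. \tag{7}$$
Let $z$ be the core part of $\zeta$, and put $\xi=(\xi_1,\xi_2)=U^Tz$.

In a filter row, $(A\zeta)_i=-\zeta_i+\ell_i$, so (7) gives $|\zeta_i|\le|\ell_i|$. By induction along (3), the entries and the output of the first filter are $O(|\xi_2|)$. Those of the second are $O(|\xi_1|)$. The constants do not depend on $\mu$. In particular $z\neq0$, and we normalize $|z|=1$.

Summing (7) over the core rows gives
$$0\le-|z-U\xi|^2-\mu+C\mu\,|\xi_1||\xi_2| .$$
Pass to a subsequence along which $z$ converges. The limit satisfies
$$z=U\xi,\qquad|\xi_1||\xi_2|\ge1/C. \tag{8}$$

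In the limit, the core rows of (7) read
$$\operatorname{Re}\big(\overline{\phi_i^T\xi}\;\phi_i^T\Omega\xi\big)\ge0 .$$
Their sum is $\operatorname{Re}(\xi^*\Omega\xi)=0$, so each of them vanishes. With $X=\operatorname{Re}(\xi\xi^*)$, this says that $\phi_i^T(\Omega X-X\Omega)\phi_i=0$ for all $i$. The matrix $\Omega X-X\Omega$ is symmetric, and the $\phi_i\phi_i^T$ span the symmetric matrices. Hence
$$\Omega X=X\Omega .$$

The range of $X$ is spanned by $\operatorname{Re}\xi$ and $\operatorname{Im}\xi$. It is therefore a nonzero $\Omega$-invariant real subspace of dimension at most two. Since $\Omega$ is invertible and skew-symmetric, it is a plane on which $\Omega^2=-\omega^2I$ for a single frequency $\omega$. The spaces $E_1$ and $E_2$ share no frequency, so this plane lies in one of them. Thus $\xi_1=0$ or $\xi_2=0$, which contradicts (8). ∎

## B Proofs for the Implementation

### B.1 Proof of Lemma 2

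Let $\mathcal F$ be the closure in $C^1(\mathcal B)$ of the scalar steady outputs of filters with $\max_i|\Theta_i|<r$. It is a vector space, since filters can be placed side by side. It contains the linear functions.

**Adding one neuron.** Let $f$ be a steady output, and append a neuron driven by $\tau$ times that output:
$$\dot y=-\sigma(y)+\tau f(R_t\xi).$$
At $\tau=0$, the zero solution has period multiplier $e^{-2\pi}\ne1$. For small $\tau$, the implicit function theorem gives a unique small $2\pi$-periodic solution, smooth in $\tau$ and $\xi\in\mathcal B$. Let $\Theta_\tau(\xi)$ be its value at time $0$. By uniqueness, its value at time $t$ is $\Theta_\tau(R_t\xi)$. So the enlarged filter has a steady response, and $\sigma(\Theta_\tau)\in\mathcal F$.

Define a bounded operator on $C^1(\mathcal B)$ by
$$\Lambda f(\xi)=\int_0^\infty e^{-t}f(R_{-t}\xi)\,dt .$$
Variation of constants gives $\Theta_\tau=\Lambda\big(\tau f+\Theta_\tau-\sigma(\Theta_\tau)\big)$. Hence, in $C^1$,
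$$\sigma(\Theta_\tau)=\tau\Lambda f+\kappa\tau^p(I-\Lambda)\big[(\Lambda f)^p\big]+O(\tau^{p+1}).$$
Letting $\tau\to0$ shows first that $\Lambda f\in\mathcal F$, and then that $(I-\Lambda)[(\Lambda f)^p]\in\mathcal F$. By continuity, polarization and complexification,
$$(I-\Lambda)\big[\Lambda f_1\cdots\Lambda f_p\big]\in\mathcal F_{\mathbb C}\qquad\text{for all }f_1,\dots,f_p\in\mathcal F_{\mathbb C}. \tag{9}$$

**Monomials.** Say that $f$ has frequency $\nu$ if $f\circ R_t=e^{i\nu t}f$. In that case $\Lambda f=f/(1+i\nu)$. By (9), a product of $p$ such functions from $\mathcal F_{\mathbb C}$ belongs to $\mathcal F_{\mathbb C}$ whenever their total frequency is nonzero.

Consider a monomial in the coordinates of $\xi$ and $\bar\xi$ whose degree is congruent to $1$ modulo $2(p-1)$. Its frequency is odd, hence nonzero. List first the factors whose frequencies have the sign of the total. Every partial product then has nonzero frequency. Multiplying in $p-1$ factors at a time shows that the monomial belongs to $\mathcal F_{\mathbb C}$.

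**Density.** A smooth odd function on the annulus is a $C^1$ limit of odd polynomials. Let $M$ be a monomial of odd degree. Choose $j\ge0$ so that $M|\xi|^{2j}$ has degree congruent to $1$ modulo $2(p-1)$. On the annulus, $|\xi|^{-2j}$ is a $C^1$ limit of polynomials in $|\xi|^{2(p-1)}$. So $M$ is a limit there of linear combinations of the monomials already obtained. Vector-valued maps are treated one component at a time. ∎

### B.2 Proof of Theorem 3

Choose $r<\delta/2$ such that $\sigma$ is smooth and $\sigma'\ge1/2$ on $[-2r,2r]$. Choose closed annuli whose interiors contain all values of $(\gamma,\xi_2)$ and $(\gamma,\xi_1)$ along the solutions from $\mathcal K$. By Lemma 2, there are filters whose steady outputs are within $\delta'$ of $F_1,F_2$ in $C^1$ on these annuli. The number $\delta'$ is fixed below. Let $\Theta(\xi_0,\xi)$ be their joint steady response.

**Coordinates.** First replace $\sigma_\eta(z)$ by $z$. Put
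$$\xi=U^Tz,\qquad\tilde\xi=R_{-t}\xi,\qquad w=\big(z^\perp,\;y-\Theta(\xi_0,\xi)\big),$$
where $z^\perp$ denotes the coordinates of $z-U\xi$ in $\ker U^T$. Then $\dot z^\perp=-(1+\mu)z^\perp$. The filter inputs move by rotation, up to a velocity of order $\mu$. The equations therefore take the form
$$\dot{\tilde\xi}=\mu f(t,\tilde\xi,w),\qquad \dot w=g(t,\tilde\xi,w)+\mu g_1(t,\tilde\xi,w),\qquad g(t,\tilde\xi,0)=0. \tag{10}$$
On the region considered, $f,g,g_1$ are bounded in $C^2$ with respect to $(\tilde\xi,w)$, uniformly in $t$ and $\mu$. Because $F_1,F_2$ commute with the rotations, $f(t,\cdot,0)$ is within $O(\delta')$, in $C^1$, of the right side of (5) at $s=\mu t$.

While $|y_i|\le2r$, the matrix $D_wg$ is bounded and lower triangular, with diagonal entries at most $-1/2$. Rescale the coordinates of $w$ by suitable positive constants. We may then assume that $|w|\le2$ implies $|y_i|\le2r$, and that the symmetric part of $D_wg$ is at most $-I/4$ there.

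**Estimates.** Constants $C$ may depend on the filters, but not on $\mu$. The following estimates hold on $[0,T+1]$ as long as the filter inputs remain in the annuli. From (10),
$$|w(t)|\le e^{-t/4}|w(0)|+C\mu .$$

Let $(Y,W)$ be the derivative of $(\tilde\xi,w)$ along a unit vector of initial data. Since $D_{\tilde\xi}g=O(|w|)$, for small $\mu$ we have
$$\frac{d|Y|}{dt}\le C\mu\big(|Y|+|W|\big),\qquad \frac{d|W|}{dt}\le-\frac18|W|+C\big(|w|+\mu\big)|Y| .$$
The integral of $|w|+\mu$ over $[0,T+1]$ is bounded. Gronwall's inequality gives $|Y|+|W|\le C$, and the second inequality then gives
$$|W(t)|\le C(e^{-t/8}+\mu).$$
Consequently $\mu\int(|w|+|W|)\,dt=O(\mu)$. This bounds the total contribution of $w$ and $W$ to the equations for $\tilde\xi$ and $Y$.

Now compare these two equations, in the time $s=\mu t$, with (5) and its variational equation. Gronwall's inequality shows that $\tilde\xi(t)$ is within $C_0\delta'+C\mu$ of $\Pi_{\mu t}(\xi(0))$, in $C^1$ with respect to the initial data. Here $C_0$ depends only on (5), $\mathcal K$ and the annuli, and not on the filters.

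Choose $\delta'$ small, and then $\mu$ small. The filter inputs cannot leave the annuli, so the estimates hold on all of $[0,T+1]$. For $|t-T|\le1$, the quantities $w$, $W$, $\dot w$ and $\dot\xi-\Omega\xi$ are $O(\mu)$, and $\Pi_{\mu t}=\Pi_S+O(\mu)$ in $C^1$. This proves the approximation statements for the linear core.

**The nonlinear core.** Fix $\mu$. As $\eta\to0$, $\sigma_\eta$ tends to the identity in $C^2$ on bounded sets, and the core pre-activations $\eta z$ tend to $0$. Both conclusions follow by continuous dependence on the finite interval $[0,T+1]$. Condition 2 holds by Theorem 2. ∎

### B.3 Proof of Lemma 3

Take $E_0=\{0\}$, $E_1=\mathbb C$ with frequency $1$, and $E_2=\mathbb C^2$ with frequencies $\ell$ and $\ell+2$. Choose integers $j_1,j_2$ with $j_1\ell+j_2(\ell+2)=1$. Let $\theta,\theta_1,\theta_2$ be the arguments of the three complex coordinates. Where their moduli are near $1$, set
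$$F_1=e^{i(j_1\theta_1+j_2\theta_2)},\qquad F_2=\big(e^{i\ell\theta},e^{i(\ell+2)\theta}\big).$$
Extend these maps using cutoffs in the moduli. They commute with the rotations.

The circle through $\xi^*=(1,1,1)$ traced by $R_t$ consists of equilibria of (5). At $\xi^*$, the linearization is $-I$ in the moduli. In the arguments it is
$$-I+\begin{pmatrix}0&j_1&j_2\\ \ell&0&0\\ \ell+2&0&0\end{pmatrix},$$
with eigenvalues $0,-1,-2$. The zero eigenvalue belongs to the tangent of the circle.

Let $\Sigma=\{\theta=0\}$, and let $\bar\Pi$ be $\Pi_S$ followed by the short rotation back to $\Sigma$. It fixes $\xi^*$, and its derivative there tends to $0$ as $S\to\infty$. Fix $S$ and a small ball $\mathcal K$ about $\xi^*$ on which $\bar\Pi$ is $1/4$-Lipschitz and the rotation angle is less than $1/2$ in modulus.

Apply Theorem 3 with accuracy $\delta_1$, and let $\delta_1\to0$. By part 2 and the implicit function theorem, each solution from
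$$\mathcal D=(\mathcal K\cap\Sigma)\times\{|w|\le1\}$$
meets $\Sigma$ exactly once during $[T-1,T+1]$. The resulting map tends in $C^1$ to $(\bar\Pi,0)$, so it is a contraction of $\mathcal D$. Its unique fixed point tends to $(\xi^*,0)$ and lies on a hyperbolic attracting periodic orbit.

By part 1, along this orbit $\xi(t)$ and $\hat\xi(t)$ equal $R_t\xi^*+o(1)$, and $w(t)=o(1)$. The orbit therefore meets $\mathcal D$ again at a time $2\pi+o(1)$. That point lies on the same periodic orbit, so it is also fixed by the contraction. By uniqueness it is the starting point. Since $\theta$ winds once in this time, the least period is $2\pi+o(1)$.

Multiply the weight matrix by a scalar $1+o(1)$ to make the period exactly $2\pi$. The required linear function of the activations is $\hat\xi_2$. ∎

## C Universality Proofs

### C.1 Proof of Theorem 1

**An amplitude system that computes $G$.** Extend $G$ smoothly to $\mathbb R^d$, and fix $e\in\mathbb R^d$ with $|e|=4$. Choose a smooth $H:\mathbb C^d\to\mathbb C^d$ such that, for real $a,a'$,
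$$H(a+ia')=\begin{cases}a+ie,&|a'|\le2,\\ G(a),&|a'-e|\le1.\end{cases}$$
Then $H(H(a+ia'))=G(a)$ for $|a'|\le2$.

For $q>0$, let $\psi$ be smooth with compact support in $(0,q)$ and $\int_0^qe^{s-q}\psi(s)\,ds=1$. On $\mathbb C^d\times\mathbb C^d$ consider
$$\alpha'=-\alpha+f_1(s,\beta),\qquad\beta'=-\beta+f_2(s,\alpha), \tag{11}$$
where $f_1,f_2$ have period $2q$ in $s$ and
$$(f_1,f_2)=\begin{cases}\big(0,\ \psi(s)H(e^s\alpha)\big),&0\le s\le q,\\ \big(\psi(s-q)e^{s-q}\beta,\ 0\big),&q\le s\le2q.\end{cases}$$
The solution maps over these two intervals are, respectively,
$$(\alpha,\beta)\mapsto\big(e^{-q}\alpha,\ e^{-q}\beta+H(\alpha)\big),\qquad (\alpha,\beta)\mapsto\big(e^{-q}\alpha+\beta,\ e^{-q}\beta\big).$$
As $q\to\infty$, their composition tends to $(H(\alpha),0)$ in $C^1$ on compact sets.

Put $S=4q$ and
$$\mathcal K=\{\operatorname{Re}\alpha\in Q,\ |(\operatorname{Im}\alpha,\beta)|\le1\}.$$
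For large $q$, the time-$S$ map of (11) is as close as we wish to $(G(\operatorname{Re}\alpha),0)$ in $C^1(\mathcal K)$. Fix such a $q$.

**Carriers.** Let $E_1=\mathbb C^d$ have frequency $1$, let $E_2=\mathbb C^d$ have frequency $3$, and let $E_0=\mathbb C^2$ have frequency $1$. Set $\gamma(s)=(1,e^{i\pi s/q})$. Where both coordinates of $\xi_0$ have modulus near $1$, write their arguments as $\theta$ and $\theta+\pi s/q$, which determines $s$ modulo $2q$. Define
$$F_1=e^{i\theta}f_1(s,e^{-3i\theta}\xi_2),\qquad F_2=e^{3i\theta}f_2(s,e^{-i\theta}\xi_1),$$
and extend by cutoffs in those two moduli. These maps commute with the rotations, and (5) becomes (11). Since $\gamma$ never vanishes, Theorem 3 applies.

Apply it with small $\delta$ and a large odd $L$. The forcing is
$$\xi_0(t)=\big(e^{it},e^{i(1+2/L)t}\big),$$
which has period $T=2\pi L$. The coordinates in Theorem 3 therefore agree at times $0$ and $T$. Take $a=\operatorname{Re}\xi_1$, and include $\operatorname{Im}\xi_1$ and $\xi_2$ among the coordinates $w$. The period map of the forced network is then as close as we wish to $(G(a),0)$ in $C^1(Q\times Q')$. In particular, it maps $Q\times Q'$ into its interior.

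**Removing the forcing.** Take the clock of Lemma 3 with $\ell=L$, and divide its weight matrix by $L$. Its least period becomes $T$, and its output approximates $\xi_0(t)$ uniformly, to any prescribed accuracy. Use this output in place of $\xi_0$.

The combined network has the form (2). Its matrix is block triangular, so it satisfies Condition 2 by Lemma 1. The forced network was fixed before the clock was chosen, and its period map depends continuously, in $C^1$, on the forcing in the uniform norm. A sufficiently accurate clock therefore gives parts 1 and 2, and the bound on the pre-activations.

**Discrete layers.** Let $\varphi^t$ be the flow of the clock, and let $\Sigma_0$ be a hyperplane transverse to its orbit at $c_0$. Since the orbit is hyperbolic, the map
$$(t,c)\mapsto\varphi^t(c)-c,\qquad(t,c)\in\mathbb R\times\Sigma_0,$$
has a nondegenerate zero at $(T,c_0)$.

As $K\to\infty$, the composition of $K$ Euler steps of size $t/K$ converges to the flow. The convergence is locally uniform in $t$, and in $C^1$ with respect to the initial state. By invariance of the local degree, the corresponding Euler map has a zero $(t_K,c_K)\to(T,c_0)$.

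Set $h=t_K/K$. The clock returns to $c_K$ after $K$ layers, and the induced map on $v$ converges in $C^1$ to $P$. The discrete trajectories converge uniformly over one period, so the bound on the pre-activations persists. Finally $h\to0$, and Lemma 1 gives Condition 1. ∎

### C.2 Proof of Corollaries 1 and 2

Identify $\mathbb R^2$ with $\mathbb C$. Choose a smooth $G:Q\to\operatorname{int}Q$ with
$$G(a)=\frac{a^2}{2|a|^2}\qquad\text{for }\frac14\le|a|\le\frac34 .$$
Choose it also to have $m$ distinct fixed points in $|a|<1/4$, and to be constant near each of them.

On the product of the annulus with $Q'$, use the coordinates $\theta=\arg a$ and $w'=(4|a|-2,w)$. The maps in parts 2 and 3 of Theorem 1 are $C^1$-close to
$$(\theta,w')\mapsto(2\theta,0).$$
For small $\varepsilon$, they send this region into its interior. They also map the cone $|dw'|\le|d\theta|$ strictly into itself, multiplying $|d\theta|$ by more than $3/2$. Hence the derivative of the $j$-th iterate has norm at least a constant times $(3/2)^j$ at every point.

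**Corollary 1.** Choose $B$ and $b$ so that $y(0)=(c_K,u)$, and let $u$ lie in the interior of this region. Then $y(k)$ is bounded. It does not converge, because its clock part is periodic and nonconstant. Its derivative with respect to $u$ grows exponentially along multiples of $K$, and hence along all $k$, since the derivative of one layer is bounded. The identity $x=A^{-1}(y-Bu-b)$ transfers these statements to $x$.

**Corollary 2.** Use the cross-section $\{c\in\Sigma_0\}$. Choose a norm in which the clock's return map is a contraction near $c_0$. Restrict $c$ to a sufficiently small ball about $c_0$, and rescale that ball to unit size. The derivative of the returned $v$ with respect to $c$ is then as small as we wish.

The full return map sends the product region into its interior. It strictly preserves and expands the cone $\max(|dc|,|dw'|)\le|d\theta|$. This is a chaotic trapping region. Near each of the $m$ fixed points of $G$, the return map is a contraction of a small neighbourhood into itself. This gives $m$ hyperbolic attracting periodic orbits, which are distinct because $T$ is the least period of the clock.

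All these properties persist under $C^1$-small changes of the vector field on a compact set, including small changes of $A$ and a small leak. Condition 2 is open by Lemma 1. ∎
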